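# A lower bound for hybrids of log barrier steps and simplex-like steps

Claude

*Autonomous unpublished manuscript*

Chan-Hon-Tong (2020) solves $Ax>0$ by Newton descent on $F(v)=\|A^Tv\|^2-\sum_m\log v_m$, and shows that simplex-like greedy improvements can be inserted without harm. We bound what such mixing can gain, for every schedule that keeps $F$ below its initial value up to a tolerance. For $M$ rows and any $L\ge M^2$, we construct an instance with condition number $2^{O(L)}$ on which a mixture of short barrier steps and greedy steps needs $\Omega(\sqrt M L)$ of the former or $2^{\Omega(M)}$ of the latter. Up to the constants in $\Omega$, either kind of step achieves this alone. If long steps in a wide neighborhood of the central path are also allowed, $2^{\Omega(M)}$ steps remain necessary for exponentially large $L$. So no hybrid of these steps is strongly polynomial.

**Keywords:** linear programming, log barrier, hybridization, lower bound, strong polynomiality

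## 1 Introduction

A simplex-like method and an interior point method can be run side by side until one of them finishes. Chan-Hon-Tong (2020) proposes to let them share their state instead. His barrier $F$ decreases both under damped Newton steps and under *proper greedy improvements*, which raise the most violated constraints at a common rate. He suggests that the mixture may beat the side-by-side run, and asks how it behaves on the worst cases of central path methods.

Known lower bounds do not settle this. Those for pivoting methods follow one trajectory, which a barrier step can leave. Those for path following (Allamigeon et al., 2018, 2022) assume a trajectory near the central path, which a greedy step can leave. A direct sum of two hard instances is not enough either, because each method might solve the block that is hard for the other.

This paper constructs one instance, with one measure of progress, on which all these steps are slow in any order. The schedule may be chosen with full knowledge of the solution. The greedy steps need not be proper, and the barrier steps need not follow the Newton direction. We do require that the iterates stay in a sublevel set of $F$, as they do in the original method.

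Section 2 defines the hybrids and proves the bound. Section 3 discusses its tightness, its limits and earlier work.

## Notation

Row $m$ of $A\in\mathbb Z^{M\times N}$ is $A_m$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. Quotients and inequalities between vectors are componentwise. For a vector $v>0$ of *weights*, $V=\operatorname{diag}(v)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Hybrids of the decoupled log barrier

### 2.1 Reduced homogeneous linear feasibility

The matrix $A$ is a *reduced instance* if its kernel is trivial and $A\psi\ge\mathbf 1$ for some $\psi$. Let $\Psi$ be the least possible $\|\psi\|^2$, and let $\Gamma=\max_m\|A_m\|^2$. We call $\Gamma\Psi$ the condition number. As in Chan-Hon-Tong (2020), put

$$x(v)=A^Tv,\qquad F(v)=\|x(v)\|^2-\sum_m\log v_m,\qquad v_0=(1/\|A_m\|)_m .$$

The Newton decrement of $F$ is $\lambda(v)$. The *pseudo vertex* $E(x)$ is the set of rows that attain $e(x)=\min_mA_mx$.

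Let $|v|_A=\sum_m\|A_m\|v_m$. The *central path* consists of the minimizers $v^\tau$ of $F(v)+|v|_A/\tau$, for $\tau>0$. After normalization of the rows and a change of scale, this is the path followed in Chan-Hon-Tong (arXiv:1901.08525).

### 2.2 Hybrid runs

Fix a tolerance $\omega\ge9M^2$. A **run** is a sequence of positive weight vectors that starts at $v_0$ and satisfies

$$F(v)\le F(v_0)+M\log\omega\tag{1}$$

throughout. Each transition $v\to v'$ is of one of four kinds.

- **Rescaling.** The vector $v'$ is a multiple of $v$. These transitions are not counted.
- **Short step.** Either $\|(v'-v)/v\|\le1/2$, or $v'$ results from a Newton step on $F$ with step size in $[0,1/(1+\lambda(v))]$.
- **Long step.** Either $v/\omega\le v'\le\omega v$, or every point $w$ of the segment $[v,v']$ satisfies $v^\tau/\omega\le w\le\omega v^\tau$ for some $\tau$ depending on $w$.
- **Greedy step.** Let $S$ be the set of rows whose weight changes. The step is either *tied* or *sparse*. It is tied if $S\subseteq E(x(v))$, the rows of $S$ take a common value at $x(v')$, and $e(x(v'))\ge e(x(v))$. It is sparse if $v'\ge v$ and $|S|\le M/2$.

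A run *solves* $A$ if its last point satisfies $Ax(v)\ge0$. Accepting weak inequalities only strengthens a lower bound.

A proper greedy improvement adds $lu$ to the weights of $E$, where $A_EA_E^Tu=\mathbf 1$ and $u\ge0$. It is a tied step for every $l\ge 0$ up to the maximizer of $e$ on that line. It decreases $F$ as long as the rows of $E$ stay nonpositive. So any interleaving of such improvements with damped Newton steps is a run.

Tied steps may also lower weights, or use only part of the pseudo vertex. Sparse steps include perceptron updates.

### 2.3 Main statement

**Theorem.** *There are constants $c,C>0$ with the following property. Let $M\ge C$, $\omega\ge9M^2$ and $L\ge C\log\omega$. There is a reduced instance with $M$ rows and $\log(\Gamma\Psi)=O(L)$ such that every run solving it with $T_s$ short, $T_\ell$ long and $T_g$ greedy steps satisfies*

$$\frac{T_s}{\sqrt M\,L}+\frac{T_\ell}{\min\{2^{cM},\,L/\log(\omega L)\}}+\frac{T_g}{2^{c\min\{M,\sqrt L\}}}\ \ge\ c .$$

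Two choices of $L$ give the results stated in the abstract.

**Corollary 1.** *Let $\omega=9M^2$ and $L\ge M^2$, with $M$ large. A run that solves this instance without long steps uses $\Omega(\sqrt ML)$ short steps or $2^{\Omega(M)}$ greedy steps.*

**Corollary 2.** *For any tolerance $\omega(M)\ge 9M^2$, there are instances on which every solving run has $2^{\Omega(M)}$ counted steps. Hence no algorithm whose iterates form a run is strongly polynomial.*

For Corollary 2, take $L$ so large that $L/\log(\omega L)\ge2^M$.

### 2.4 Proof

The instance has two blocks. To solve the first, the weights of one large group of rows must grow by a factor $2^{\Omega(L)}$ relative to those of another. Short steps do this slowly because both groups are large. A greedy step must raise the whole first group at once, and a sequence of folds then stops it almost immediately. The second block makes the central path wind, which stops the long steps.

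#### 2.4.1 Two facts about $F$

Write the Newton direction at $v$ as $Vd$. With $T=2VAA^TV\succeq0$, we have $d=(I+T)^{-1}(I-T)\mathbf 1$ and $\lambda^2=d^T(I+T)d$. Therefore

$$\|d\|\le\min\{\sqrt M,\lambda\},\qquad 1-d_m=2v_mA_m\,x(v+Vd).\tag{2}$$

On the central path, $1/v^\tau_m=2A_mx(v^\tau)+\|A_m\|/\tau$. Taking the scalar product first with $v^\tau$, and then with any $w\ge0$, gives

$$2\|x(v^\tau)\|^2+\frac{|v^\tau|_A}{\tau}=M,\qquad w\le\Big(2\sqrt M\,\|x(w)\|+\frac{|w|_A}{\tau}\Big)v^\tau .\tag{3}$$

#### 2.4.2 The instance

**Parameters.** Put

$$H=2^{\lceil L\rceil},\quad \varepsilon=H^{-2},\quad \Lambda=\log(1/\varepsilon),\quad n=\lfloor\min\{M/500,\sqrt L\}\rfloor,\quad\delta=2^{-n}.$$

Let $r$ be the largest integer with $r\le M/500$ and $2^r\le L/(C_1\log(\omega L))$. The absolute constant $C_1\ge20$ is fixed in Section 2.4.6, and $C$ is then taken sufficiently large. In particular $L\le\Lambda\le2L$, $n\ge10$, $r\ge1$, and

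$$\max\{M,\omega,\Lambda,1/\delta\}\le\varepsilon^{-1/1000}.\tag{4}$$

Let $k=\lfloor M/3\rfloor$ and $k'=M-k-(2n+3r+4)$. Then $k+k'\ge0.98M$ and $k'>M/2$.

We first define a rational block diagonal matrix $\bar A$, and then scale its rows.

**First block.** Let $\gamma_0=H$, and let $\gamma_j$ be the least multiple of $\delta$ that is at least $\sqrt{\gamma_{j-1}}$. By induction,

$$\gamma_j\ge1,\qquad\gamma_j^2\ge\gamma_{j-1},\qquad\log\gamma_j\le2^{-j}\log H+2\delta .\tag{5}$$

Put $\sigma_1=\varepsilon\delta^2/(2H)$ and $\sigma_{j+1}=\sigma_j\delta^2/(4\lceil\gamma_j\rceil)$.

The coordinates of $x$ in this block are $\theta$, $\zeta_1,\dots,\zeta_k$ and $z_1,\dots,z_{n+k'}$. Write $\zeta$ for the mean of the $\zeta_i$, and $z_*$ for $z_{n+1}$. Define linear forms in $x$ by $p_0=H\theta$, $q_0=\zeta$ and, for $1\le j\le n$,

$$y_j=(z_j-z_*)/\sigma_j,\qquad p_j=\gamma_jy_j,\qquad q_j=p_{j-1}+q_{j-1}-y_j .$$

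The rows of the block are the following forms.

| Name | Rows | Range |
|---|---|---|
| folded level $j$ | $-z_j+\sigma_jp_{j-1}$ and $-z_j+\sigma_jq_{j-1}$ | $1\le j\le n$ |
| plain level $j$ | $-z_j$ | $n<j\le n+k'$ |
| top row | $\sum_jz_j+\varepsilon\theta-\varepsilon\delta\zeta$ | |
| anchor $i$ | $\zeta_i$ | $1\le i\le k$ |

The terms with a factor $\sigma_j$ are small perturbations. Indeed, $|p_j|+|q_j|\le H|\theta|+|\zeta|+2\sum_{i\le j}\gamma_i|y_i|$. Also $\sum_{j>i}\sigma_j\le2\sigma_{i+1}$ and $n\delta\le1$. So, for every $x$,

$$\sum_{j=1}^n\sigma_j\big(|p_{j-1}|+|q_{j-1}|\big)\le\delta\|z\|_1+\varepsilon\delta^2\big(|\theta|+|\zeta|\big).\tag{6}$$

**Second block.** Let $g=\lceil\exp(2^{-r}\Lambda/4)\rceil$, $g_j=g^{2^{r-j}}$ and $J=g_0$. Then

$$\log g\ge\tfrac14C_1\log(\omega L),\qquad \Lambda/4\le\log J=2^r\log g\le0.3\Lambda .\tag{7}$$

We describe this block through its transpose. It has $3r+3$ rows, whose weights are named $\xi,\xi',\eta$ and $\pi_j,\alpha_j,\beta_j$ for $1\le j\le r$. Define linear forms in these weights by

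$$P_0=\xi/J,\qquad Q_0=\eta,\qquad P_j=\pi_j,\qquad Q_j=(P_{j-1}+Q_{j-1})/g_j .$$

The $2r+3$ coordinates of $x(v)$ in this block are

$$\xi/J^3,\qquad\eta/J,\qquad\xi'-\xi,\qquad\pi_j+\alpha_j-P_{j-1},\qquad\pi_j+\beta_j-Q_{j-1}\quad(1\le j\le r).\tag{8}$$

**Row scaling.** Let $D=kJ^3/(\sigma_n\delta)$ and $K=\varepsilon^{-3}/\sigma_n$. Both are integers, and $D\bar A$ is integral. To obtain $A$, multiply the rows of all levels by $DK^2$, the top row by $DK$, and all other rows by $D$.

**Lemma 1.** *The matrix $A$ is a reduced instance with $\log(\Gamma\Psi)=O(L)$. Moreover, $\bar A\psi\ge\mathbf 1$ for some $\psi$ with $\|\psi\|\le M^2/\varepsilon$.*

*Proof.* Suppose the first block vanishes at $x$. The anchors give $\zeta_i=0$, the two rows of level 1 then give $\theta=0$, and $z=0$ follows level by level. The forms (8) are linearly independent. So the kernel is trivial.

In the first block, define $\psi$ by $\zeta_i=1$, $z_j=-M$ on folded levels, $z_j=-1$ on plain levels, and $\theta=2\|z\|_1/\varepsilon$. The right side of (6) is at most $2\delta(n+1)M\le M/2$, so every row is at least 1.

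In the second block, take $\psi=(4J^3,4J,1,2,\dots,2)$. For nonnegative weights, $g\ge4$ gives

$$\sum_{j<r}(P_j+Q_j)\le\tfrac43\Big(\xi/J+\eta+\sum_j\pi_j\Big).$$

So the scalar product of $\psi$ with (8) is at least the sum of the weights. This means that every row is at least 1.

The bound on $\|\psi\|$ follows from these formulas. Finally, (5) gives $\log(1/\sigma_n)=O(\log H+n^2)=O(L)$, so $\log\Gamma=O(L)$. ∎

From now on, we absorb the row factors into the weights, so that $x(v)=\bar A^Tv$. This shifts $F$ by a constant. Of the definitions in Section 2.2, only that of a tied step depends on the row factors.

All entries of $\bar A$ lie in $[-1,1]$, each row has norm in $[1,\sqrt M]$, and each column has $\ell_1$-norm at most 4. Hence $F(v_0)\le16M+\frac12M\log M\le M\log\omega$. By (1), every run stays in the convex set

$$\mathcal S=\Big\{v>0:\ \|x(v)\|^2-\sum_m\log v_m\le2M\log\omega\Big\}.$$

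#### 2.4.3 A potential that must become large

Let $\nu$ be the weight of the top row, $a_j$ the total weight of level $j$, and $W=\max\{\nu,\max_ja_j\}$. Let $b_i$ be the weight of anchor $i$, and $b$ the mean of the $b_i$. Applying (6) to the coordinate vectors shows that $x=x(v)$ satisfies

$$|z_j-(\nu-a_j)|\le\delta W,\qquad|\theta-\varepsilon\nu|\le\varepsilon\delta W,\qquad|\zeta_i-b_i|\le\varepsilon W .\tag{9}$$

Define

$$U(v)=\frac1{k'}\sum_{j>n}\log a_j,\qquad\Pi(v)=U(v)-\frac1k\sum_i\log b_i .$$

The potential $\Pi$ is invariant under rescaling, and $\Pi(v_0)=0$. Call $v\in\mathcal S$ *early* if $\Pi(v)\le2\Lambda/3$. Call it *middle* if $\Lambda/3\le\Pi(v)\le2\Lambda/3$. Put $R=\varepsilon^{-1/100}$.

**Lemma 2.** *On $\mathcal S$ we have $\|x(v)\|\le R$. In addition:*

1. *At an early point, $\varepsilon W\le\varepsilon^{1/4}b$, $|\zeta-b|\le\delta b$ and $|\theta|\le\delta^2\zeta$.*
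2. *An early point does not solve $A$, and its pseudo vertex contains no anchor.*
3. *At a middle point, $e^U$, $\theta/\varepsilon$ and every $a_j$ equal $(1+O(\delta))\nu$. Also $\theta\ge\varepsilon R\ge\varepsilon\zeta$.*

*Proof.* By Lemma 1, every $v\ge0$ satisfies

$$\mathbf 1^Tv\le\psi^Tx(v)\le M^2\|x(v)\|/\varepsilon .\tag{10}$$

On $\mathcal S$ this gives $\|x\|^2\le2M\Lambda+M\|x\|$. By (4), $\|x\|\le R$, and then all weights are at most $\varepsilon^{-2}$.

At most $M/50$ rows are neither plain nor anchors. So the definition of $\mathcal S$ yields

$$k'U+k(U-\Pi)\ge-2M\log\omega-M\Lambda/25 .$$

With $\rho=k/(k+k')\in[0.3,0.4]$, it follows that

$$U\ge\rho\,\Pi-\Lambda/20 .\tag{11}$$

The number $e^U$ lies between the least and the greatest plain weight. So (9) gives

$$|a_j-\nu|\le R+\delta W,\qquad|e^U-\nu|\le R+\delta W,\qquad W\le2e^U+4R .\tag{12}$$

*Part 1.* At an early point, $U-\Pi\ge U-2\Lambda/3$. By (11), also $U-\Pi\ge-2\Lambda/3$. The inequality of arithmetic and geometric means gives

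$$b\ge e^{U-\Pi}\ge\varepsilon^{2/3}\max\{1,e^U\}.$$

By (12), $\varepsilon W\le6R\varepsilon^{1/3}b\le\varepsilon^{1/4}b$. The other two claims follow from (9) and (4).

*Part 2.* Suppose that all level rows of $\bar A$ are at least $-\varepsilon^2$ at $x$. By (6) and Part 1,

$$\sum_j\max\{z_j,0\}\le M\varepsilon^2+\delta\|z\|_1+2\varepsilon\delta^2\zeta .$$

Hence $\sum_jz_j=2\sum_j\max\{z_j,0\}-\|z\|_1\le2M\varepsilon^2+4\varepsilon\delta^2\zeta$. The top row is then at most $2M\varepsilon^2-\varepsilon\delta\zeta/2$. This is less than $-\varepsilon^2$, because $\zeta\ge\varepsilon^{2/3}/2$.

So a level row or the top row of $\bar A$ is below $-\varepsilon^2$. For the matrix $A$, this gives $e(x)<-DK\varepsilon^2\le-D/\varepsilon$. The anchors of $A$ are at least $-DR$, so none of them attains the minimum.

*Part 3.* At a middle point, (11) gives $W\ge e^U\ge\varepsilon^{-1/20}\ge R/\delta$. Substituting $R\le\delta W$ in (12) and using (9) proves the first claim. It also gives $\theta\ge\varepsilon e^U/2\ge\varepsilon R$. Finally, $\zeta\le\|x\|\le R$. ∎

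#### 2.4.4 Greedy steps barely increase the potential

**Lemma 3.** *Let $v\to v'$ be a greedy step with $v$ early and $v'\in\mathcal S$. If $w$ and $w'$ are middle points lying in this order on $[v,v']$, then $\Pi(w')-\Pi(w)\le O(2^{-n}\Lambda)$.*

*Proof.* A tied step leaves the anchor weights unchanged, by Lemma 2(2). A sparse step does not lower them. So it suffices to bound $U(w')-U(w)$.

If $S$ misses the top row or a whole level, then $\nu$ or some $a_j$ is constant along the step. Lemma 2(3) then gives $U(w')-U(w)=O(\delta)$. This covers all sparse steps, since $k'>M/2$.

There remains a tied step for which $S$ contains the top row, every plain row, and a row of every folded level. Write the latter as $-z_j+\sigma_jc_j$. Here $c_j$ is one of the forms $p_{j-1},q_{j-1}$, and we call the other one $o_j$. The rows of $S$ are tied at both ends of the segment, hence on all of it.

Let $x$ be either $x(w)$ or $x(w')$. All level rows have the same factor, so the ties give $-z_j+\sigma_jc_j=-z_*$. Thus $y_j=c_j$, and

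$$p_j=\gamma_jc_j,\qquad q_j=o_j\qquad(1\le j\le n).\tag{13}$$

By Lemma 2, $p_0,q_0\ge\theta\ge\varepsilon R$. By (13), all $p_j$ and $q_j$ are at least $\varepsilon R$.

We next show that $c_j$ is, up to a small error, the smaller of the two forms. The common value of the rows of $S$ at $x$ is that of the top row, so it is at most $DK\sqrt MR$. The other row of level $j$ has this value plus $DK^2\sigma_j(o_j-c_j)$. Since $e$ is concave and the top row is in $E(x(v))$, we have

$$e(x)\ge e(x(v))\ge-DK\sqrt MR .$$

Therefore

$$c_j-o_j\le\frac{2\sqrt MR}{K\sigma_n}=2\sqrt MR\,\varepsilon^3\le\delta\,o_j .\tag{14}$$

Put $h_j=\log(p_j/q_j)$. By (13),

$$h_j=\log\gamma_j+\log(c_j/o_j)=\log\gamma_j\pm h_{j-1}.\tag{15}$$

We claim that $|h_j|\le\log\gamma_j+\delta$. This holds for $j=0$, because $H^{-2}\le\theta/\zeta\le1$. For $j\ge1$, the upper bound on $h_j$ follows from (14). The lower bound follows by induction from (5):

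$$h_j\ge\log\gamma_j-\log\gamma_{j-1}-\delta\ge-\log\gamma_j-\delta .$$

The signs in (15) depend only on the chosen rows, so they are the same at $w$ and $w'$. Hence

$$|h_0(w')-h_0(w)|=|h_n(w')-h_n(w)|\le2\log\gamma_n+2\delta=O(\delta\Lambda).$$

By Lemma 2, $h_0=U-\log b+\log(H\varepsilon)+O(\delta)$ at both points. Since $b$ is constant along the step, the lemma follows. ∎

#### 2.4.5 Short steps increase the potential by $O(1/\sqrt M)$

**Lemma 4.** *A short step from an early point increases $\Pi$ by at most $3/\sqrt k$.*

*Proof.* Put $\Delta=(v'-v)/v$. Suppose that $\|\Delta\|\le1$ and that $\Delta_i\ge-1/2$ on the anchors. Then the Cauchy–Schwarz inequality bounds the increase by $1/\sqrt{k'}+2/\sqrt k\le3/\sqrt k$. Both conditions hold if $\|\Delta\|\le1/2$.

For a Newton step, $\Delta=td$ with $0\le t\le1/(1+\lambda)$, so $\|\Delta\|\le1$ by (2). At anchor $i$, equation (2) reads

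$$1-d_i=2b_i\big(b_i(1+d_i)+\kappa_i\big),\qquad|\kappa_i|\le(1+\sqrt M)\,\varepsilon W,$$

where $\kappa_i$ is the contribution of the other rows, bounded as in (9).

Lemma 2 gives $b\le2R$, $b_i\le Mb$ and $\varepsilon W\le\varepsilon^{1/4}b$, so $|b_i\kappa_i|\le1$. Then

$$(1+2b_i^2)(1+d_i)=2-2b_i\kappa_i\ge0 .$$

Thus $d_i\ge-\min\{1,\lambda\}$, which gives $\Delta_i\ge-1/2$. ∎

#### 2.4.6 Long steps cannot cut across the turns of the path

**Lemma 5.** *If $w$ and $w'$ are middle points lying in this order on a long step, then $\Pi(w')-\Pi(w)\le6\log g=O(2^{-r}\Lambda)$.*

*Proof.* If $v/\omega\le v'\le\omega v$, the increase is at most $2\log\omega\le\log g$. So consider a segment near the central path.

We first locate the path. By (3),

$$\|x(v^\tau)\|\le\sqrt M,\qquad v^\tau\le M\tau\mathbf 1,\tag{16}$$

and

$$v^\tau\ge u/M^2\quad\text{whenever }0\le u\le2\tau\mathbf 1\text{ and }\|x(u)\|\le M .\tag{17}$$

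*The path in the first block.* Applying (17) to a single anchor gives $b_i\ge\min\{\tau,1\}/M^2$. By (9), (10) and (16), also $b_i\le M^3$.

Next, put $t=\min\{\tau,1/\varepsilon\}$. Give weight $t$ to the top row, and weight $a_j$ to one row of each level. By (6), the equations $z=0$ take the form $a=t\mathbf 1+Ba$ with $\|B\|_\infty\le\delta$. Their solution has $t/2\le a_j\le2t$. By (9), this weight vector is admissible in (17). Together with (16), this gives

$$\min\{\log\tau,\Lambda\}-O(\log M)\le\Pi(v^\tau)\le\max\{\log\tau,0\}+O(\log M).$$

So a middle point $w$ within a factor $\omega$ of $v^\tau$ satisfies

$$\log\tau=\Pi(w)+O(\log\omega).\tag{18}$$

By (7), this forces $J\le\tau\le J^3$ when $C$ is large.

*The path in the second block.* For such $\tau$, define $\bar P_0=\tau/J$, $\bar Q_0=J$, and

$$\bar P_j=\min\{\bar P_{j-1},\bar Q_{j-1}\},\qquad\bar Q_j=\max\{\bar P_{j-1},\bar Q_{j-1}\}/g_j .$$

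By induction, $\bar Q_j\ge g_j$ and $\bar P_j\ge1$.

Take $\xi=\xi'=\tau$, $\eta=J$ and $\pi_j=\bar P_j$, and choose $\alpha_j,\beta_j$ so that the last $2r$ forms in (8) vanish. These weights lie in $[0,\tau]$ and give $Q_j\ge\bar Q_j$. Their image has norm at most 2. So (17) gives $P_r\ge\bar P_r/M^2$ and $Q_r\ge\bar Q_r/M^2$ at $v^\tau$.

Conversely, at $v^\tau$, (16) gives $P_0\le M\bar P_0$, $Q_0\le M\bar Q_0$, and

$$P_j\le\min\{P_{j-1},Q_{j-1}\}+\sqrt M .$$

By induction, $P_j\le2^jM\bar P_j$ and $Q_j\le2^jM\bar Q_j$.

Now observe that

$$\log(\bar P_j/\bar Q_j)=\log g_j-|\log(\bar P_{j-1}/\bar Q_{j-1})|,\qquad g_{j-1}=g_j^2 .$$

Hence $\log(\bar P_r/\bar Q_r)=\phi(\log\tau)$, where $\phi$ is a zigzag on $[\log J,3\log J]$. It has slopes $\pm1$, and it takes the values $\log g$ and $-\log g$ alternately, at points spaced $2\log g$ apart.

*The segment.* Combine these bounds with (18) and $r\le\log_2L$. Every middle point of the segment satisfies

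$$\log(P_r/Q_r)=\phi(\Pi)+O(\log(\omega L)).$$

Using (7), fix $C_1$ so that the error is smaller than $\log g$.

Suppose that $\Pi(w')-\Pi(w)>6\log g$. By continuity, $\Pi$ passes in order through three consecutive extreme points of $\phi$. Then $P_r-Q_r$ changes sign twice on the segment. This is impossible for a linear form. ∎

#### 2.4.7 Counting the steps

By Lemma 2(2), a solving run reaches $\Pi>2\Lambda/3$. Consider the run up to the first such iterate, so that every transition starts at an early point.

Let $\bar\Pi$ be $\Pi$ clipped to the interval $[\Lambda/3,2\Lambda/3]$. It increases by $\Lambda/3$ in total. Rescalings do not change it, and Lemma 4 bounds its increase under a short step.

Suppose a greedy or long step $v\to v'$ increases $\bar\Pi$. By continuity and the convexity of $\mathcal S$, the segment contains middle points $w,w'$, in this order, with $\Pi(w)=\bar\Pi(v)$ and $\Pi(w')=\bar\Pi(v')$. So Lemmas 3 and 5 apply, and

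$$\Lambda/3\le O\big(T_s/\sqrt M+T_\ell\,2^{-r}\Lambda+T_g\,2^{-n}\Lambda\big).$$

Dividing by $\Lambda$ and substituting the definitions of $n$ and $r$ proves the theorem. ∎

## 3 Discussion

### 3.1 How much room is left for hybridization?

Each kind of step, used alone, nearly matches its term in the theorem.

**Proposition.** *Let $A$ be any reduced instance, let $\omega\ge9M^2$, and put $L_A=\log(2M\Gamma\Psi)$. With rescalings, each of the following suffices for a run that solves $A$:*

- *$O(\sqrt ML_A)$ short steps;*
- *$O(1+L_A/\log\omega)$ long steps;*
- *$2^M$ greedy steps.*

The arguments are standard and are given in Appendix A. The first bound is obtained algorithmically in Chan-Hon-Tong (arXiv:1901.08525).

So the short step term is optimal up to a constant. The greedy term is optimal up to the constant in its exponent when $L\ge M^2$. The long step term is optimal up to a constant when $L\le\min\{2^{cM},\omega\}$. In particular, replacing plain descent by path following already gives the best worst-case number of short steps, and a polynomial number of greedy steps cannot improve its order when $L\ge M^2$.

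Chan-Hon-Tong (2020) also proposes normalizing $v$ so that $\|x(v)\|^2=M/2$. After this normalization, a Newton step of any length that does not increase $F$ is a long step for $\omega=e^{3M}$ (Appendix B). Corollary 2 therefore covers this variant with every descent line search.

The theorem has limits:

- It concerns the worst case. Mixing may still help on particular instances.
- The parameter $L$ measures the logarithm of the condition number, not the total length of the input.
- The proof uses condition (1).
- Algorithm 1 of Chan-Hon-Tong (2020) also sketches a recursive call on the pseudo vertex, and an extrapolation from a stored iterate. These moves are covered only when they meet one of the definitions of Section 2.2.

### 3.2 Comparison with earlier lower bounds

Allamigeon et al. (2018) prove an exponential bound for polygonal trajectories in a wide neighborhood of the log barrier central path. Allamigeon et al. (2022) extend it to all self-concordant barriers. Our second block adapts their recursion of minima and sums, and Lemma 5 uses their idea that a segment cannot follow many turns. Nesterov and Todd (2002) bound the number of short steps by a Riemannian distance, which is the idea behind Lemma 4. These results give no bound once greedy steps are allowed.

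On the pivoting side, exponential examples go back to Klee and Minty (1972). The closest ones concern the gravitational method (Morin et al., 2001) and regularization paths (Gärtner et al., 2012; Mairal and Yu, 2012). The latter are related because a greedy improvement follows the equiangular direction of least angle regression (Efron et al., 2004). These examples count the pieces of an uninterrupted path. The folding in our first block borrows the repeated reflections of Ben-Tal and Nemirovski (2001).

The new ingredient is Lemma 3. It bounds every greedy step from every early point, however that point was reached. It does so in a potential that also limits the barrier steps. This is what allows the three bounds to be added.

## 4 Conclusion

Greedy improvements can be mixed safely with the decoupled log barrier. For the runs considered here and $L\ge M^2$, however, the mixture does not improve on the worst case of running short-step path following and the greedy method separately, apart from constant factors and the constant in the exponent. Long steps near the central path do not make it strongly polynomial. A strongly polynomial hybrid would need another kind of move, or would have to give up the bound (1) on $F$.

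## Appendix A: Upper bounds

**Short steps.** Normalize the rows, so that $v_0=\mathbf 1$. By (3), $\|x(v^\tau)\|\le\mathbf 1^Tv^\tau\le M\tau$. The optimality condition then gives $|\tau/v^\tau_m-1|\le2M\tau^2$. So, for $\tau_0=1/(3M)$, one rescaling and one short step lead from $v_0$ to $v^{\tau_0}$.

We have $F(v^{\tau_0})\le F(\tau_0v_0)+M\le F(v_0)+M\log(9M)$, and $F(v^\tau)$ is nonincreasing in $\tau$. Thus (1) holds along the rest of the path.

Differentiating the optimality condition shows that $dv^\tau/d\log\tau$ is the Newton direction of $F$. By (2), increasing $\log\tau$ by $1/(3\sqrt M)$ is a short step.

Finally, $\mathbf 1^Tv^\tau\le\sqrt{\Gamma\Psi}\,\|x(v^\tau)\|\le\sqrt{M\Gamma\Psi}$. Once $\tau$ exceeds this number, the optimality condition gives $Ax(v^\tau)>0$.

**Long steps.** The first short step above is also a long step. For $\tau\le\tau'$, (3) gives

$$v^\tau/(3M)\le v^{\tau'}\le3M(\tau'/\tau)\,v^\tau .$$

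So multiplying $\tau$ by $\sqrt\omega$ is a long step.

**Greedy steps.** Use the forward stagewise rule (Hastie et al., 2007). While $e(x)<0$, let $y=A^Tu$ be the point of least norm in the convex hull of the rows of $E(x)$, where $u$ holds the convex coefficients. Feasibility gives $y\ne0$. Also $A_my\ge\|y\|^2$ on $E(x)$, with equality on the support of $u$.

Move $v$ along $u$ until $e$ reaches 0 or a new row enters the pseudo vertex. This is a tied step. It decreases $F$, because the weights grow and $y^Tx\le0$ throughout.

A row that enters satisfies $A_my<\|y\|^2$, while $y$ remains in the new convex hull. So the least norm strictly decreases. No pseudo vertex can repeat, and there are at most $2^M$ steps. ∎

## Appendix B: Line search after normalization

Suppose that $x=x(v)$ satisfies $\|x\|^2=M/2$. Let $v'=v+tVd>0$, for any real $t$ such that $F(v')\le F(v)$. Put $x'=x(v')$ and $s=v'/v$.

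Summing the equations in (2) gives $\mathbf 1^Ts-M=2x^T(x-x')$. Hence

$$\|x'\|^2-\|x\|^2\le\sum_m\log s_m\le2x^T(x-x').$$

This implies $\|x'+x\|\le2\|x\|$. So $\|x'\|\le3\|x\|$ and $\mathbf 1^Ts\le5M$.

The same display gives $\sum_m\log s_m\ge-M/2$. Since $\log s_m\le s_m/2$, each $\log s_m$ is at least $-3M$. Therefore $e^{-3M}v\le v'\le5Mv$, and the step is long for $\omega=e^{3M}$. ∎
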